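\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A Note on the Volume of Sparsely Convex Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Klaassen states that Gaussian confidence regions formed from
products of $s$-dimensional $\ell_p$-balls are exponentially smaller than the
hypercube of the same level, once $s$ exceeds a threshold determined by the
eigenvalue bounds. This note gives a short proof in which the two critical
values are compared directly. The only result quoted is the Gaussian Poincar\'e
inequality. The threshold is explicit and is the same for all $p\ge 2$.
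\end{abstract}

\section{Introduction}
The central limit theorem of \citet{cck} justifies Gaussian calibration of
high-dimensional confidence regions, provided that they are sparsely convex.
Volume is a natural criterion for choosing among such regions.
\citet{giessing} compared the volumes of full $\ell_p$-balls when the covariance
is a multiple of the identity. For general covariances, Theorem~1 of
\citet{klaassen} states that a product of $s$-dimensional $\ell_p$-balls beats
the hypercube by an exponential factor. The proof given there estimates the two
critical values separately. It combines the lower bound of \citet{hartigan} for
dependent maxima with a comparison of matrix norms, Gaussian concentration and
the growth of the gamma function. For $p>2$ it also uses a norm inequality in
the wrong direction, and the immediate repair makes the threshold for $s$ depend
on $p$ (see the remark in Section~\ref{sec:main}).

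We prove the theorem as stated, with a threshold that depends on the eigenvalue
bounds alone. The product formula for the volume and the union bound over blocks
are kept from \citet{klaassen}. The main change is to bound one critical value
by the other, using the distance from the Gaussian vector to the cube. Playing a
coordinatewise estimate of such a distance against concentration is an idea used
by \citet{rothvoss} in discrepancy theory. Locating a maximum through the sum of
the marginal tails is also a known principle, see for example \citet{latala}.

\section{Notation}
We write $V$ for Lebesgue measure in the relevant dimension and $\|\cdot\|_p$
for the $\ell_p$ norm. The unit $\ell_p$-ball of $\R^m$ is $B_m$, the standard
basis vectors are $e_i$, and $x_J$ consists of the coordinates of $x$ indexed by
$J$. The level $\alpha\in(0,\frac12)$ is fixed, and $q_\alpha(W)$ is the
$(1-\alpha)$-quantile of a random variable $W$. By $\chi_m$ we mean the
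Euclidean norm of a standard Gaussian vector in $\R^m$. Its density is
proportional to $u^{m-1}e^{-u^2/2}$ for $u>0$.

\section{Main Results}\label{sec:main}
We begin with the setting of \citet{klaassen}. Fix a block size $s$ and let $d$
run through its multiples. For each $d$, let $X\sim\mathcal N(0,\Sigma)$ be a
vector in $\R^d$ such that all eigenvalues of $\Sigma$ lie in $[c,C]$. The bounds
$0<c\le C<\infty$ are the same for every $d$, and we put $\kappa:=C/c$. Split
$\{1,\dots,d\}$ into blocks $J_1,\dots,J_{d/s}$ of size $s$. The regions to be
compared are
\begin{align*}
A_\infty&:=\big\{x\in\R^d:\|x\|_\infty\le c_\alpha^{(\infty)}\big\},
& c_\alpha^{(\infty)}&:=q_\alpha\big(\|X\|_\infty\big),\\
A_p&:=\big\{x\in\R^d:\max_k\|x_{J_k}\|_p\le c_\alpha^{(p)}\big\},
& c_\alpha^{(p)}&:=q_\alpha\big(\max_k\|X_{J_k}\|_p\big).
\end{align*}
Both are Cartesian products, so
\begin{equation}\label{eq:ratio}
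\left(\frac{V(A_p)}{V(A_\infty)}\right)^{1/d}
=\frac{c_\alpha^{(p)}}{c_\alpha^{(\infty)}}\cdot\frac{V(B_s)^{1/s}}{2}.
\end{equation}
We use the Gaussian Poincar\'e inequality in the following form
\citep[Section~3.7]{blm}: if $Z$ is a standard Gaussian vector and $f$ is
$1$-Lipschitz for the Euclidean norm, then $\Var f(Z)\le1$.

\begin{theorem}\label{th:main}
Let $s\ge18\kappa^2$. Then, for every $p\in[2,\infty)$,
\[
\limsup_{d\to\infty}\left(\frac{V(A_p)}{V(A_\infty)}\right)^{1/d}
\le\left(\frac{1+4\kappa/p}{\sqrt{1+(s-1)/p}}\right)^{1/p}<1 .
\]
Hence $V(A_p)/V(A_\infty)$ tends to zero exponentially fast in $d$.
\end{theorem}

\begin{proof}
Rescaling $X$ does not change the ratio, so assume that the eigenvalues lie in
$[1/\kappa,1]$. Write $t:=c_\alpha^{(\infty)}$ and $M:=(1+4\kappa/p)^{1/p}$.

\smallskip\noindent\emph{The cube.}
Let $D$ be the Euclidean distance from $X$ to $A_\infty$, so that
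$D^2=\sum_j(|X_j|-t)_+^2$. It is a $1$-Lipschitz function of the standard
Gaussian vector $\Sigma^{-1/2}X$. Since $P(D>0)=\alpha<\frac12$, the
Cauchy--Schwarz inequality gives $(\E D)^2\le\frac12\E D^2$. Therefore
\begin{equation}\label{eq:cube}
\sum_{j=1}^dP(|X_j|>t+1)\le\E D^2\le2\Var D\le2 .
\end{equation}
Each of the $d$ summands is at least $P(\chi_1>\sqrt\kappa\,(t+1))$, so
$t\to\infty$ as $d\to\infty$.

\smallskip\noindent\emph{One block.}
Let $\Sigma_k$ be the covariance matrix of $X_{J_k}$, whose eigenvalues also lie
in $[1/\kappa,1]$, and let $\sigma_k^2\le1$ be its largest diagonal entry. We
claim that
\begin{equation}\label{eq:block}
\|\Sigma_k^{1/2}z\|_p\le M\sigma_k\|z\|_2\qquad\text{for all }z\in\R^s .
\end{equation}
Take $\|z\|_2=1$ and $x:=\Sigma_k^{1/2}z$. Then $\|x\|_2\le1$, and
$(a^Tx)^2\le a^T\Sigma_ka$ for every $a\in\R^s$. Let $x_i$ and $x_j$ be the
largest and second largest coordinates in absolute value. The choice $a=e_i$
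gives $|x_i|\le\sigma_k$. The choice $a=e_i\pm e_j$, with the appropriate sign,
gives
\[
4x_j^2\le(e_i\pm e_j)^T\Sigma_k(e_i\pm e_j)
\le4\sigma_k^2-(e_i\mp e_j)^T\Sigma_k(e_i\mp e_j)\le4\sigma_k^2-2/\kappa
\]
by the parallelogram law. As $y\mapsto y^{p/2}$ lies above its tangent at
$x_j^2$, we get
$\sigma_k^p\ge(x_j^2+\frac1{2\kappa})^{p/2}\ge\frac{p}{4\kappa}|x_j|^{p-2}$,
where $0^0=1$. Thus
$\|x\|_p^p\le|x_i|^p+|x_j|^{p-2}\|x\|_2^2\le(1+4\kappa/p)\sigma_k^p$, which
proves \eqref{eq:block}.

\smallskip\noindent\emph{The union bound.}
By l'H\^opital's rule, $P(\chi_s>u+1)/P(\chi_1>u)\to0$ as $u\to\infty$, because
the ratio of the derivatives is a constant times $(u+1)^{s-1}e^{-u}$. We apply
this at $u_k:=(t+1)/\sigma_k\ge t$, noting that $(t+2)/\sigma_k\ge u_k+1$. For
all large $d$ and all $k$, \eqref{eq:block} yields
\[
P\big(\|X_{J_k}\|_p>M(t+2)\big)\le P(\chi_s>u_k+1)
\le\frac\alpha2P(\chi_1>u_k)=\frac\alpha2\max_{j\in J_k}P(|X_j|>t+1).
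\]
By \eqref{eq:cube}, the sum over $k$ is at most $\alpha$. Hence
$c_\alpha^{(p)}\le M(t+2)$ for large $d$, and
\begin{equation}\label{eq:quantile}
\limsup_{d\to\infty}\;c_\alpha^{(p)}/c_\alpha^{(\infty)}\le M .
\end{equation}

\smallskip\noindent\emph{The volume.}
If $U$ is uniform on $B_m$, then $P(\|U\|_p\le r)=r^m$ for $r\in[0,1]$, so
$\E\|U\|_p^p=m/(m+p)$. Integrating out the last coordinate and applying Jensen's
inequality, we find
\[
\frac{V(B_{m+1})}{V(B_m)}=2\,\E\Big[\big(1-\|U\|_p^p\big)^{1/p}\Big]
\le2\Big(1+\frac mp\Big)^{-1/p}.
\]
Start from $V(B_1)=2$ and pair the indices $m$ and $s-1-m$, using
$(1+a)(1+b)\ge1+a+b$ for $a,b\ge0$. This gives
\begin{equation}\label{eq:volume}
\frac{V(B_s)}{2^s}\le\prod_{m=0}^{s-1}\Big(1+\frac mp\Big)^{-1/p}
\le\Big(1+\frac{s-1}p\Big)^{-s/(2p)} .
\end{equation}
Inserting \eqref{eq:quantile} and \eqref{eq:volume} into \eqref{eq:ratio} proves
the stated bound. It is less than one because
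$(1+4\kappa/p)^2\le1+16\kappa^2/p$ for $p\ge2$, while $s-1\ge17\kappa^2$.
\end{proof}

\begin{remark}
The paragraph on one block serves only to make the threshold independent of $p$.
If $s$ may depend on $p$, it can be deleted, since \eqref{eq:block} is trivial
with $M=\sqrt\kappa$.

At the corresponding point, \citet{klaassen} uses
$\|v\|_p\le s^{1/p-1/2}\|v\|_2$, which fails for $v=e_1$ when $p>2$ and $s\ge2$.
Replacing it by $\|v\|_p\le\|v\|_2$ bounds $c_\alpha^{(p)}/c_\alpha^{(\infty)}$
by a constant larger than one. Since $V(B_s)\to2^s$ as $p\to\infty$, such a bound
cannot make \eqref{eq:ratio} less than one for all $p$ with a single $s$.
\end{remark}

\section{Example}
The simulations of \citet{klaassen} suggest that stronger correlation calls for
larger blocks. An example confirms that the threshold must grow with $\kappa$.
Nothing in this section is needed for Theorem~\ref{th:main}.

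Let $p=2$ and let the blocks $X_{J_k}$ be independent with covariance
$I_s+\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Here
$\kappa=s+1$. Every coordinate has variance $2$, so the union bound gives
$c_\alpha^{(\infty)}\le2\sqrt{\log(2d/\alpha)}$. The norms $\|X_{J_k}\|_2$
dominate the independent $\mathcal N(0,s+1)$ variables
$\mathbf 1^TX_{J_k}/\sqrt s$, so $c_\alpha^{(2)}\ge(1-o(1))\sqrt{2(s+1)\log d}$.
By \eqref{eq:ratio} and the classical relation
$V(B_s)^{1/s}\sim\sqrt{2\pi e/s}$,
\[
\liminf_{d\to\infty}\left(\frac{V(A_2)}{V(A_\infty)}\right)^{1/d}
\ge\sqrt{\frac{s+1}{2}}\,\frac{V(B_s)^{1/s}}2
\xrightarrow{s\to\infty}\frac{\sqrt{\pi e}}2>1 .
\]
For large integers $\kappa$, the block size $s=\kappa-1$ is therefore too small.

Linear growth in $\kappa$ is also enough. The pairing in \eqref{eq:volume} can be
replaced by
\[
\prod_{m=0}^{s-1}\Big(1+\frac mp\Big)\ge\prod_{m=1}^{s}\Big(1+\frac m{4p}\Big)
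\ge\Big(1+\frac{(s!)^{1/s}}{4p}\Big)^s\ge\Big(1+\frac s{4ep}\Big)^s,
\qquad s\ge2 .
\]
The first step uses $1+\frac1p\ge(1+\frac1{4p})(1+\frac2{4p})$ and $m-1\ge m/4$
for $m\ge3$. The second is Jensen's inequality for $y\mapsto\log(1+e^y)$. With
\eqref{eq:quantile}, this gives exponential decay for all $p\in[2,\infty)$ as
soon as $s>16e\kappa$.

\section{Conclusion}
One variance bound shows that the marginal tail probabilities just outside the
confidence cube have a bounded sum. The volume comparison then follows block by
block, without determining the growth rate of either critical value. One block
size serves all $p\in[2,\infty)$ and all $\alpha\in(0,\frac12)$, and the best
possible threshold is of order $C/c$.

\end{document}
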